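\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\N}{\;\mathsf{N}}
\newcommand{\B}{\;\mathsf{B}}
\newcommand{\Fa}{\mathsf{F}}
\newcommand{\suc}{\mathbf{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\q}[1]{\ulcorner #1\urcorner}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\eqv}{\mathrel{\dashv\vdash}}
\newcommand{\chk}{\mathit{chk}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\Prov}{\mathit{Prov}}
\newcommand{\seq}{\mathit{seq}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\IS}{\mathrm{I}\Sigma_1}
\newcommand{\tri}{\mathrel{\triangleright}}
\newcommand{\pf}{\noindent\emph{Proof.}\ }

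\begin{document}

\title{A Converse to G\"odel's Second Theorem for\\
Recursively Enumerable Extensions of Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflective Grounded Arithmetic (RGA) is a type-free arithmetic with
truth-value gaps.  Ford proved that a consistent extension of RGA, in
RGA's language, does not derive the consistency sentence of any decided
checker that meets his \emph{G\"odel conditions}.  This paper widens
that theorem and proves its converse.  Once the conditions are
contraposed, the checker need not be decided, and the language may be
enlarged.  Every recursively enumerable (r.e.) extension meets the
original conditions with a checker for its own proofs.  This gives the
second theorem for the adoption systems RGA$^+$ and IGA$^+$, for OIGA
and for consistent r.e.\ axiom extensions, cases that Ford left open.
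Conversely, in a consistent r.e.\ extension, \emph{every} underivable
universal sentence with decided matrix is interderivable with the
consistency sentence of a checker that meets the G\"odel conditions.
If the sentence is true and its matrix is primitive recursive, the
checker can be chosen to accept exactly the genuine proofs.  More
generally, with Ford's optional conditions included, finitely many
provability statements can be given prescribed $\Sigma_1$ values if and
only if the prescription is closed under the sequent form of L\"ob's
rule.  That criterion also holds for classical r.e.\ extensions of
$\IS$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An abstract second incompleteness theorem lists conditions on a proof
predicate and concludes that the predicate's consistency sentence is
underivable.  Two questions measure such a theorem.  Which systems and
predicates does it reach?  And do its conditions tell us anything about
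the consistency sentence beyond underivability?  This paper takes up
both questions for grounded arithmetic.

In Reflective Grounded Arithmetic, or RGA, formulas are untyped
programs and may have no truth value.  A hypothesis can be discharged
only after it has been proved \emph{decided}, that is, true or false.
Ford~\cite{ford} showed that G\"odel's argument can be run in RGA with
entailments in place of implications.  His main theorem
\cite[Theorem~6.9]{ford} concerns a consistent entailment relation on
RGA's language, closed under RGA's rules, and a checker $\chk(p,c)$,
read ``$p$ proves $c$''.  If the checker is decided and meets the
derivability conditions NEC, D3, EXPL and D1, then
$\Con_\chk=\forall p.\,\neg\chk(p,\q{0=1})$ is underivable.  Call such
a checker a \emph{G\"odel checker}.  Ford builds G\"odel checkers for
RGA, for its inductive extension IGA, and for IGA with one notation
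claim.  He leaves open the cases of other axioms, of larger languages,
of his adoption systems RGA$^+$ and IGA$^+$, and of the system OIGA
\cite[\S\S6.6 and~13]{ford}.

\paragraph{Takeaways.}
There are four results, and the last two are the main ones.
Table~\ref{tab:compare} compares them with Ford's.  An \emph{extension}
of RGA may add operators, axioms and rules, but keeps RGA's rules
(Definition~\ref{def:ext}).

\begin{table}[tbp]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.3\linewidth}>{\raggedright\arraybackslash}p{0.43\linewidth}@{}}
\hline
 & Ford~\cite{ford} & this paper\\
\hline
checker & decided & decided or not, under contraposed conditions\\
systems with a checker for their own proofs & RGA, IGA, IGA with a notation claim & every r.e.\ extension\\
consistency sentences of G\"odel checkers & underivable & in a consistent r.e.\ extension, exactly the underivable decided universals, up to $\eqv$\\
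L\"ob's theorem & formalized L\"ob, given D2 & the sequent rule, given NEC2; in an r.e.\ extension, the only constraint on finitely many $\Sigma_1$ values\\
\hline
\end{tabular}
\caption{The second theorem in grounded arithmetic, before and after.}
\label{tab:compare}
\end{table}

\begin{enumerate}
\item[(a)] \emph{Decidedness can be dropped} (Section~\ref{sec:undec}).
The G\"odel conditions have contraposed forms, which every G\"odel
checker meets.  In these forms they give the second theorem in every
consistent extension, whether or not the checker is decided
(Theorem~\ref{thm:g2}).

\item[(b)] \emph{Every r.e.\ extension is an instance}
(Section~\ref{sec:re}).  Its own proof predicate is a G\"odel checker,
provided that $\IS$ verifies closure under weakening, cut and
substitution, and this can always be arranged (Theorem~\ref{thm:re}).
The second theorem follows for the systems listed above
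(Corollary~\ref{cor:systems}).

\item[(c)] \emph{The second theorem has a converse}
(Section~\ref{sec:conv}).  In a consistent r.e.\ extension, a universal
sentence with decided matrix is underivable \emph{if and only if} it is
interderivable with the consistency sentence of a G\"odel checker
(Theorem~\ref{thm:conv}).  Ford's three optional conditions exclude no
further sentence.  For a true $\Pi_1$ sentence, the checker can also be
required to agree with the real proof predicate at all numerals
(Corollary~\ref{cor:faithful}).

\item[(d)] \emph{L\"ob's rule is the only constraint on finitely many
values} (Section~\ref{sec:spec}).  In an r.e.\ extension, take
sentences $\varphi_0,\dots,\varphi_m$ and $\Sigma_1$ sentences
$\sigma_0,\dots,\sigma_m$.  Some checker meeting all the conditions,
the optional ones included, makes ``$\varphi_i$ is provable''
interderivable with $\sigma_i$ for every $i$ if and only if
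\[
 \{\varphi_i,\sigma_i: i\in r\},\ \sigma_j\vdash\varphi_j
 \quad\text{implies}\quad
 \{\sigma_i:i\in r\}\vdash\sigma_j
\]
for every set $r$ of indices and every index $j$
(Theorem~\ref{thm:spec}).  The theorem also covers certain infinite
lists, among them the whole sequence of iterated inconsistency
statements (Corollary~\ref{cor:iter}).
\end{enumerate}

\paragraph{Kinds of claim.}
The theorems are statements about derivability, proved in a classical
metatheory.  Unlike Ford's, they have not been machine-checked.  The
sign $\vdash$ refers to the grounded extension under discussion.
Arguments formalized in classical $\IS$ are marked as such, and they
enter the extension through Lemma~\ref{lem:transfer}.

\paragraph{What is new.}
Result~(a) rearranges the argument of G\"odel and Jeroslow, and
result~(b) is standard arithmetization, made short by Parsons' theorem.
The new construction is in (c) and~(d).  A Rosser-style checker stops
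accepting when it is about to accept a forbidden sentence.  The second
theorem shows that such a checker cannot keep all the derivability
conditions.  The checkers here stop only until a designated sentence
receives a witness.  That sentence implies each provability statement
that D3 would add, and this is enough to prevent any stop at a standard
stage.  I have not found (c) or (d) in the literature, even for Peano
arithmetic.  Section~\ref{sec:related} credits the techniques on which
they draw.

\paragraph{Outline.}
Section~\ref{sec:bg} recalls RGA and the G\"odel conditions, and
Section~\ref{sec:pr} imports primitive-recursive reasoning.
Sections~\ref{sec:undec} to~\ref{sec:spec} prove (a) to~(d).
Sections~\ref{sec:related} and~\ref{sec:concl} give related work and
open questions.

\section{Background}
\label{sec:bg}

\subsection{RGA and its extensions}

RGA's terms are built from variables, $0$, the successor $\suc$, $=$,
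$\neg$, $\lor$, abstraction, application, a recursor $\cR$, a universal
quantifier and a divergent constant \cite[\S2.1]{ford}.  Formulas are
terms, and a \emph{sentence} is a closed term.  Write $t\N$ for $t=t$
(``$t$ is natural''), $a\B$ for $a\lor\neg a$ (``$a$ is decided''),
$\exists x.\,a$ for $\neg\forall x.\,\neg a$, and $\Fa$ for $0=\suc0$.
Conjunction and implication are defined from $\neg$ and $\lor$.  The
numeral of $n$ is $\num n$, and $\q A$ denotes both the code of $A$ and
the numeral of that code.

A \emph{sequent} $\Gamma\vdash c$ has a finite set of hypotheses, and
$a\eqv b$ means that $a\vdash b$ and $b\vdash a$.  The proofs use the
following consequences of RGA's 42 rules, which Ford collects in the
locale \textsf{gcalc} \cite[\S6.1]{ford}.
\begin{itemize}
\item Hypothesis, weakening, cut, and substitution of a term for a
variable.
\item Introduction and elimination of $\lor$ and of $\neg\neg$.  The
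term $\neg(a\lor b)$ follows from, and entails, $\neg a$ and $\neg b$.
Also $a,\neg a\vdash c$; $a\eqv(a=\suc0)$; and $\neg a\eqv(a=0)$.
\item Symmetry of $=$; \emph{replacement}, $a=b,\,p[a]\vdash p[b]$;
and $a\N,\,b\N\vdash(a=b)\B$.
\item Zero and successors of naturals are natural, such successors
differ from zero, and $\suc$ is injective.  The induction rule is
available at every motive.
\item For a head step $c\to c'$, the conversion rules $c\eqv c'$,
$\neg c\vdash\neg c'$ and $c'\N\vdash c=c'$.
\item The recursor rule:
$m\N,\ h\,m\,(\cR\,g\,h\,m)\N\ \vdash\
\cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)$.
\item Introduction and elimination of $\forall$ and $\exists$.  An
eigenvariable $x$ comes with the hypothesis $x\N$, and an instantiating
term must be shown natural.
\end{itemize}
Only three kinds of head step are needed: $(\lambda x.b)\,a\to b[a]$;
$\cR\,g\,h\,0\to g$; and $f\,a\to f'\,a$ when $f\to f'$.

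\begin{defi}
\label{def:ext}
An \emph{extension} of RGA is a set $\vdash$ of sequents that is closed
under RGA's rules.  Its language may add finitely many operators to
RGA's, and its head step may be any relation that includes the three
kinds above.  It is \emph{consistent} if $\nvdash\Fa$, and
\emph{r.e.}\ if the set of sequents is recursively enumerable.
\end{defi}

\noindent
Throughout, ``term'' means well-formed term.\footnote{Ford also states
the conditions at codes of ill-formed terms.  The checkers built below
meet those instances trivially once their primitive-recursive parts
test the conclusion for well-formedness.  That test affects none of the
proofs.}  Every entailment relation over RGA in Ford's sense is thus an
extension.  The next lemma is his $\Sigma$ deduction theorem
\cite[Theorem~6.2]{ford}.

\begin{lem}
\label{lem:dt}
Suppose that $\Gamma,x\N\vdash D\B$, with $x$ not free in $\Gamma$ or
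$C$.  Then $\Gamma,\exists x.D\vdash C$ if and only if
$\Gamma\vdash\forall x.(\neg D\lor C)$.  In particular,
$\Gamma,\exists x.D\vdash\Fa$ if and only if
$\Gamma\vdash\forall x.\neg D$.
\end{lem}

\pf From left to right, take a fresh natural $x$, split on $D$, and in
the positive case introduce $\exists x.D$.  From right to left,
eliminate the existential and instantiate the universal at the
eigenvariable.  For the last claim, $\Fa$ entails every term. \qed

\subsection{The G\"odel conditions}

A \emph{checker} is a term $\chk(p,c)$ with two variables $p$ and $c$
for which terms are substituted.  It is \emph{decided} if
$p\N,\,c\N\vdash\chk(p,c)\B$.  These two notions cover Ford's
structural conditions S1--S3.  Relative to a checker, put
\[
 \Box A:=\exists p.\,\chk(p,\q A),\qquad
 \Con_\chk:=\forall p.\,\neg\chk(p,\q\Fa).
\]
So $\Box\Fa$ is the term $\neg\Con_\chk$.  A \emph{transformer} from
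$A_1,\dots,A_k$ to $C$ is a function $T$ on terms such that every
context that derives $u_i\N$ and $\chk(u_i,\q{A_i})$ for all $i$ also
derives $T(\vec u)\N$ and $\chk(T(\vec u),\q C)$.

\begin{defi}[{\cite[Definition~6.5]{ford}}]
A \emph{G\"odel checker} is a decided checker such that, for all terms
$A$ and $C$:
\begin{description}
\item[(NEC)] if $A\vdash C$, there is a transformer from $A$ to $C$;
\item[(D3)] there is a transformer from $A$ to $\Box A$;
\item[(EXPL)] there is a transformer from $A,\neg A$ to $\Fa$;
\item[(D1)] if $\vdash A$, then $\vdash\chk(\num n,\q A)$ for some $n$.
\end{description}
\end{defi}

\noindent
Call a G\"odel checker a \emph{L\"ob checker} if it also meets Ford's
optional condition NEC2: there is a transformer from $A_1,A_2$ to $C$
whenever $A_1,A_2\vdash C$.  NEC, EXPL and his other two optional
conditions, ex falso and D2, are special cases of NEC2.

By the rules for $\exists$, a transformer from $A_1,\dots,A_k$ to $C$
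gives $\Box A_1,\dots,\Box A_k\vdash\Box C$.  Writing $\Box\Gamma$ for
$\{\Box A:A\in\Gamma\}$, every L\"ob checker therefore satisfies
\begin{equation}
\label{eq:normal}
 \Box A\vdash\Box\Box A,\qquad\text{and}\qquad
 \Gamma\vdash C\ \text{ implies }\ \Box\Gamma\vdash\Box C .
\end{equation}
The second property uses D1 when $\Gamma$ is empty, and repeated
conjunction when $\Gamma$ has more than two members.

\section{Codes and primitive recursion}
\label{sec:pr}

Let PRA be free-variable primitive-recursive arithmetic, and take $\IS$
in the language of PRA.  Syntax is coded by nested pairs, as in
\cite[\S3.1]{ford}.  The syntactic operations are then primitive
recursive, and $\IS$ proves their elementary laws.  One such law is
that a term containing the numeral $\num c$ has a code greater than
$c$.

Translate each function symbol of PRA into a closed term.  The initial
functions become $\lambda x.0$, $\lambda x.\suc x$ and
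$\lambda\vec x.x_i$.  Composition and recursion become
\[
 \lambda\vec x.\ g\,(h_1\,\vec x)\cdots(h_m\,\vec x)
 \qquad\text{and}\qquad
 \lambda\vec x\,y.\ \cR\,(g\,\vec x)\,(h\,\vec x)\,y .
\]
PRA terms and quantifier-free formulas are identified with their
translations.  A \emph{PR formula} is an equation $t=0$ with $t$ a PRA
term, and primitive-recursive predicates are always written in this
form.  A \emph{$\Sigma_1$ sentence} is $\exists x.\delta$ and a
\emph{$\Pi_1$ sentence} is $\forall x.\neg\delta$, for a PR formula
$\delta(x)$.  Their truth is ordinary arithmetical truth.

Parsons' theorem~\cite{parsons} is used in the following form.  If
$\IS$ proves $\forall\vec x\,\exists\vec y\,\eta(\vec x,\vec y)$ with
$\eta$ quantifier-free, then PRA proves $\eta(\vec x,\vec t(\vec x))$
for some terms $\vec t$.

\begin{lem}
\label{lem:transfer}
In every extension, for PRA terms $t(\vec x)$ and quantifier-free
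formulas $\theta(\vec x)$ and $\eta(\vec x,\vec y)$:
\begin{enumerate}
\item $\vec x\N\vdash t\N$ and $\vec x\N\vdash\theta\B$;
\item if PRA proves $\theta$, then $\vec x\N\vdash\theta$;
\item if $\IS$ proves $\theta\to\exists\vec y\,\eta$, then
$\vec x\N,\,\theta\vdash\eta(\vec x,\vec t(\vec x))$ for some PRA terms
$\vec t$.
\end{enumerate}
\end{lem}

\pf Symmetry and replacement make $=$ transitive and give
$a=b\vdash a\N$.  Hence a term that reduces by head steps to a natural
term equals that term and is natural.

We show by induction on function symbols that, at natural arguments,
each symbol has a natural value and obeys its defining equations.  For
initial functions and composition this follows from the remark just
made.  For recursion, let $\rho(y)$ be
$\cR\,(g\,\vec x)\,(h\,\vec x)\,y$.  A head step gives
$\rho(0)=g\,\vec x$.  If $y$ and $\rho(y)$ are natural, then so is
$h\,\vec x\,y\,\rho(y)$, and the recursor rule equates that term with
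$\rho(\suc y)$.  Induction at the motive $\rho(y)\N$ shows that
$\rho(y)$ is natural.  Then $f\,\vec x\,y=\rho(y)$ by head steps, and
replacement gives the equations of $f$.

(1) The claim for terms follows.  So equations are decided.  After a
case split on the equations of $\theta$, the propositional rules derive
or refute each subformula according to its truth table.

(2) Induct on the PRA derivation.  The case split just described
derives the tautologies.  It also derives the equality and successor
axioms from the corresponding rules.  Modus ponens is
$\lor$-elimination with explosion, substitution uses~(1), and PRA's
induction rule is an instance of RGA's.  A variable that drops out of
the derivation is replaced by $0$.

(3) Combine Parsons' theorem with~(2). \qed

\medskip\noindent
In particular, true closed quantifier-free formulas are derivable.
Suppose that a checker is a PR formula, and write $P(c)$ for the
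arithmetical formula $\exists p\,\chk(p,c)$.  The checker is decided,
and by part~(3) an $\IS$-proof of
$\bigwedge_iP(\q{A_i})\to P(\q C)$ yields a primitive-recursive
transformer from $A_1,\dots,A_k$ to $C$.

Self-reference takes the usual form of an equation.

\begin{lem}
\label{lem:diag}
For every term $A(x)$, possibly with other free variables, there is a
closed PRA term $d$ whose value is $\q{A(d)}$.  Hence
$\vdash d=\q{A(d)}$.
\end{lem}

\pf Let $\mathit{diag}(n)$ code the result of substituting $\num n$
for $x$ in the term with code $n$.  Take
$d=\mathit{diag}(\q{A(\mathit{diag}(x))})$. \qed

\medskip\noindent
Fix a variable $z$, and let $\sub(e,c)$ code the result of substituting
$\num c$ for $z$ in the term with code $e$.

\section{The second theorem without decidedness}
\label{sec:undec}

Ford's proof uses decidedness to contrapose an entailment from
$\Box G$.  That step becomes unnecessary if the conditions are stated
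on rejections.  For terms $A$ and $C$ and a fresh variable $v$, put
\[
 A\tri C\ :=\ \forall v.\,\bigl(\neg\chk(v,\q A)\lor C\bigr).
\]
This is Ford's decided-antecedent form of ``$\Box A$ entails $C$'',
now used whether or not the checker is decided.

\begin{defi}
A checker meets the \emph{contraposed conditions} if, for all terms
$A$, $A'$ and $C$:
\begin{description}
\item[(NEC$^\circ$)] if $A\eqv A'$, then $(A'\tri C)\vdash(A\tri C)$;
\item[(D3$^\circ$)] $(\Box A\tri C)\vdash(A\tri C)$;
\item[(EXPL$^\circ$)]
$\Con_\chk,\,u\N\vdash\bigl(\neg A\tri\neg\chk(u,\q A)\bigr)$;
\item[(D1$^\circ$)] if $\vdash A$, then $\vdash\Box A$.
\end{description}
\end{defi}

\begin{thm}
\label{thm:g2}
In every consistent extension:
\begin{enumerate}
\item every G\"odel checker meets the contraposed conditions;
\item if a checker, decided or not, meets the contraposed conditions,
then $\nvdash\Con_\chk$.
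\end{enumerate}
\end{thm}

\pf (1) By Lemma~\ref{lem:dt}, $(A'\tri C),\Box A'\vdash C$.  If
$\Box A\vdash\Box A'$, a cut and the same lemma give
$(A'\tri C)\vdash(A\tri C)$.  This yields NEC$^\circ$ from NEC, and
D3$^\circ$ from D3.  By EXPL, the hypotheses $\Con_\chk$, $u\N$,
$\Box\neg A$ and $\chk(u,\q A)$ are contradictory.  The last of them is
decided, so the first three derive $\neg\chk(u,\q A)$, and
Lemma~\ref{lem:dt} gives EXPL$^\circ$.  D1$^\circ$ follows from D1 by
$\exists$-introduction.

(2) Lemma~\ref{lem:diag} gives $G=\forall p.\,\neg\chk(p,d)$ with
$\vdash d=\q G$.  By replacement,
$G\eqv\forall u.\,\neg\chk(u,\q G)$ and $\neg G\eqv\Box G$.  Let $C$ be
$\neg\chk(u,\q G)$, and assume $\Con_\chk$ and $u\N$.  Then
EXPL$^\circ$, NEC$^\circ$ and D3$^\circ$ give, in turn,
\[
 \neg G\tri C,\qquad \Box G\tri C,\qquad G\tri C .
\]
The instance of the last term at $u$ is $C\lor C$, which gives $C$.
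Generalizing on $u$ shows that $\Con_\chk\vdash G$.  If $\Con_\chk$
were derivable, then $G$ would be, and by D1$^\circ$ so would $\Box G$
and hence $\neg G$. \qed

\medskip\noindent
The two parts together contain Ford's second theorem.  The example
after Theorem~\ref{thm:conv} shows that part~2 reaches consistency
sentences that no decided checker has.

\section{G\"odel's second theorem at every r.e.\ extension}
\label{sec:re}

\begin{defi}
A \emph{presentation} of an extension is a primitive-recursive function
$\seq$ whose values are the derivable sequents and possibly a dummy
value.  $\IS$ must prove that the sequents among the values are closed
under weakening, cut and substitution.  The \emph{proof checker}
$\Prf(p,c)$ is the PR formula saying that $\seq(p)$ is the sequent with
no hypotheses and conclusion $c$.  In $\IS$, write $\Prov(c)$ for
$\exists p\,\Prf(p,c)$.
\end{defi}

\noindent
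Suppose that a system adds to RGA's rules finitary rules whose
instances can be recognized primitive recursively.  Its \emph{list
presentation} sends the code of a valid proof list to the sequent that
the list concludes.  $\IS$ verifies the three closure properties by
concatenating lists and adding an entry.

\begin{thm}
\label{thm:re}
\leavevmode
\begin{enumerate}
\item Every r.e.\ extension has a presentation.
\item For every presentation and every PR formula $\theta(p,z)$, $\IS$
proves
\[
 \forall p,c\ \bigl(\theta(p,c)\to
 \Prov(\sub(\q{\exists p.\,\theta(p,z)},c))\bigr).
\]
\item The proof checker of every presentation is a L\"ob checker.  If
the extension is consistent, then $\nvdash\Con_\Prf$.
\end{enumerate}
\end{thm}

\pf (1) Enumerate the derivable sequents by a primitive-recursive
function.  Take as proofs the lists in which each entry either cites a
position in this enumeration or follows from earlier entries by
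weakening, cut or substitution.

(2) Reason in $\IS$, and call a term provable if it satisfies $\Prov$.
Each fixed derivable sequent is a value of $\seq$, by a closed
computation.  The closure properties therefore let us use that sequent
as a rule: if the hypotheses of a numeral instance are provable, so is
its conclusion.  From $\vdash0\N$ and $x\N\vdash\suc x\N$,
$\Sigma_1$-induction shows that $\num n\N$ is provable for all $n$.

Next, for each function symbol $f$, the equation between $f$ applied to
numerals and the numeral of its value is provable.  This is an external
induction on $f$.  Initial functions use their defining equations.  A
composition uses the first sequent below.  A recursion uses the other
two, with $\Sigma_1$-induction on its last argument.
\begin{gather*}
 \vec x\N,\ h_1\vec x=y_1,\ \dots,\ h_m\vec x=y_m,\ g\,\vec y=w
   \ \vdash\ f\,\vec x=w,\\
 \vec x\N,\ g\,\vec x=w\ \vdash\ f\,\vec x\,0=w,\qquad
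 \vec x\N,\ y\N,\ f\,\vec x\,y=w,\ h\,\vec x\,y\,w=w'
   \ \vdash\ f\,\vec x\,(\suc y)=w' .
\end{gather*}
All three are derivable by Lemma~\ref{lem:transfer} and replacement.
Compound terms are treated like compositions.  Hence, if $\theta(p,c)$
holds, its numeral instance is provable.  The sequent
$p\N,\,\theta(p,z)\vdash\exists p.\,\theta(p,z)$ finishes the argument.

(3) D1 holds because true closed PR formulas are derivable.  If
$A_1,A_2\vdash C$, then weakening and cut show in $\IS$ that
$\Prov(\q{A_1})\land\Prov(\q{A_2})\to\Prov(\q C)$.  Part~2 at
$\theta=\Prf$ gives $\Prov(\q A)\to\Prov(\q{\Box A})$.
Lemma~\ref{lem:transfer} turns these implications into transformers for
NEC2 and D3.  Now apply Theorem~\ref{thm:g2}. \qed

\begin{cor}
\label{cor:systems}
None of the following derives $\Con_\Prf$ for any presentation of
itself: \textup{RGA}$^+$, \textup{IGA}$^+$, \textup{OIGA}, and any
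consistent extension of \textup{RGA} by an r.e.\ set of closed axioms.
\end{cor}

\pf Each is an r.e.\ extension.  The three named systems are consistent
because they are sound for the $\omega$-model
\cite[\S\S9.2, 9.5 and~10.2]{ford}. \qed

\medskip\noindent
The last case includes RGA with its own consistency sentence as an
axiom, which is consistent by \cite[\S5.7]{ford}.  These checkers are
defined directly, without Ford's tables of rule detectors.  For RGA,
the list presentation accepts the same proofs of the same terms as his
tree checker, by the faithfulness and genuineness of that checker
\cite[\S3.3]{ford}.

\section{The converse}
\label{sec:conv}

In this section and the next, $\vdash$ is an r.e.\ extension with a
fixed presentation.

\subsection{Closure at a level}
\label{sec:closure}

Each checker below is defined with reference to the function $b$ that
sends $\q A$ to $\q{\Box A}$, where $\Box$ belongs to that same
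checker.  The circle is closed as follows.  Write the checker as a term
$\chi(e,p,c)$, using $\sub(e,\cdot)$ for $b$.  By Lemma~\ref{lem:diag},
choose $d$ with value $\q{\exists p.\,\chi(d,p,z)}$, and put
\[
 \chk(p,c):=\chi(d,p,c),\qquad b(c):=\sub(d,c).
\]
Then $b(\q A)=\q{\Box A}$, and $\IS$ proves $b(c)>c$.

From now on, terms are identified with their codes when they occur as
members of sets.  For a finite set $Z$ of terms and a \emph{level} $n$,
let $\Cl_n(Z)$ be the least set $X\supseteq Z$ such that
\begin{itemize}
\item if $p<n$, the sequent $\seq(p)$ is $\Gamma\vdash C$, and
$\Gamma\subseteq X$, then $C\in X$;
\item if $c\in X$, then $b(c)\in X$.
\end{itemize}
Membership is primitive recursive.  To test $c$, choose $M$ above $c$,
the members of $Z$ and all terms in those sequents.  Since $b$
increases its argument, a number above $M$ never helps to generate a
number at most $M$.  So it suffices to compute the closure within
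$[0,M]$, in at most $M+1$ rounds.  For this test, $\IS$ proves that
$\Cl_n(Z)$ contains $Z$, has both closure properties, and is monotone
in $n$ and $Z$.

\subsection{The theorem}

\begin{lem}
\label{lem:basic}
Let $E(x)$ be a term with no free variable other than $x$, and suppose
that $\exists x.E\nvdash\Fa$.  There is a checker that meets the
contraposed conditions and has $\Con_\chk\eqv\forall x.\neg E$.  If
$x\N\vdash E\B$, it is a L\"ob checker.
\end{lem}

\pf Write $p_0$ and $p_1$ for the components of the pair $p$.  Let
$\kappa(n,c)$ be the PR formula ``$c\in\Cl_n(\emptyset)$ and
$\Fa\notin\Cl_n(\emptyset)$'', and define
\[
 \chk(p,c)\ :=\ E(p_0)\lor\kappa(p_1,c).
\]
The first disjunct gives $\exists x.E\vdash\Box A$ for every $A$.
Hence the terms derivable from $\exists x.E$ are closed under $b$, and
by cut they are closed under all derivable sequents.  They therefore
include each $\Cl_n(\emptyset)$.  It follows that
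\begin{equation}
\label{eq:nofalse}
 \Fa\notin\Cl_n(\emptyset)\quad\text{for every natural number }n.
\end{equation}
Each instance of \eqref{eq:nofalse} is a closed computation, so $\IS$
proves it.

Suppose that $A_1,A_2\vdash C$ is $\seq(p)$, and fix $N>p$.  Then $\IS$
proves
\begin{gather}
 \kappa(m,\q{A_1})\land\kappa(n,\q{A_2})\to
   \kappa(\max(m,n,N),\q C),\label{eq:k1}\\
 \kappa(n,c)\to\kappa(n,b(c)),\qquad\neg\kappa(n,\q\Fa).\label{eq:k2}
\end{gather}
For \eqref{eq:k1}, the maximum is one of $m$, $n$ and $N$, and the
closure at each of these levels omits $\Fa$.  By monotonicity the
closure at the maximum contains $A_1$ and $A_2$, and so contains $C$.
The facts in \eqref{eq:k2} hold by definition.  By
Lemma~\ref{lem:transfer}, the extension derives all of them at natural
arguments.

The rejection $\neg\chk(p,c)$ is interderivable with the conjunction of
$\neg E(p_0)$ and $\neg\kappa(p_1,c)$.  With \eqref{eq:k2} this gives
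$\Con_\chk\eqv\forall x.\neg E$.  If $\vdash A$, then $\kappa(n,\q A)$
is true for large $n$ by \eqref{eq:nofalse}.  So D1 and D1$^\circ$
hold.

For NEC$^\circ$, let $A\vdash A'$ occur below level $N$, and let $u$ be
natural.  Instantiate $A'\tri C$ at $\langle u_0,\max(u_1,N)\rangle$.
Either $C$ holds, or we have $\neg E(u_0)$ and
$\neg\kappa(\max(u_1,N),\q{A'})$.  In the second case \eqref{eq:k1},
with $A_1=A_2=A$, gives $\neg\kappa(u_1,\q A)$ and thus
$\neg\chk(u,\q A)$.  Generalizing on $u$ gives $A\tri C$.  For
D3$^\circ$, instantiate at $u$ itself and use \eqref{eq:k2}.  For
EXPL$^\circ$, apply \eqref{eq:k1} and \eqref{eq:k2} to
$A,\neg A\vdash\Fa$, obtaining
$\neg\kappa(v_1,\q{\neg A})\lor\neg\kappa(u_1,\q A)$.  The hypothesis
$\Con_\chk$ supplies $\neg E(v_0)$ and $\neg E(u_0)$.  Hence
$\neg\chk(v,\q{\neg A})\lor\neg\chk(u,\q A)$, and we generalize on $v$.

Now let $E$ be decided.  Then so is $\chk$, and by \eqref{eq:k2} the
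identity is a transformer for D3.  For NEC2 at $A_1,A_2\vdash C$, put
\[
 s:=\cR\,v_0\,(\lambda y\,y'.\,u_0)\,(E(u_0)),\qquad
 T(u,v):=\langle s,\max(u_1,v_1,N)\rangle .
\]
Assume that $u$ and $v$ are natural and accepted for $A_1$ and $A_2$,
and split on $E(u_0)$.  If it holds, then $E(u_0)=\suc0$, and the
recursor rule gives $s=u_0$.  So $T(u,v)$ is natural and is accepted by
the first disjunct.  If it fails, then $E(u_0)=0$, so $s=v_0$, and
$\kappa(u_1,\q{A_1})$ holds.  Now either $E(v_0)$ holds and the first
disjunct applies, or $\kappa(v_1,\q{A_2})$ holds and \eqref{eq:k1}
gives the second. \qed

\medskip\noindent
A \emph{decided universal} is a sentence $\forall x.D$ with
$x\N\vdash D\B$.

\begin{thm}
\label{thm:conv}
Let $\vdash$ be a consistent r.e.\ extension, and let $\varphi$ be a
sentence.
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item $\varphi$ is underivable and is interderivable with a decided
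universal;
\item $\varphi\eqv\Con_\chk$ for some G\"odel checker;
\item $\varphi\eqv\Con_\chk$ for some L\"ob checker.
\end{enumerate}
\item If $\varphi\vdash\neg\psi$ for some sentence $\psi$ with
$\psi\nvdash\Fa$, then $\varphi\eqv\Con_\chk$ for some checker that
meets the contraposed conditions.
\end{enumerate}
\end{thm}

\pf (1) Clearly (c) implies (b).  The consistency sentence of a decided
checker is a decided universal, so (b) implies (a) by
Theorem~\ref{thm:g2}.  Assume (a), with $\varphi\eqv\forall x.D$, and
take $E=\neg D$.  Then $\varphi\eqv\forall x.\neg E$, and
$\exists x.E\nvdash\Fa$ by Lemma~\ref{lem:dt}.  Lemma~\ref{lem:basic}
gives~(c).

(2) Take for $E$ the closed term $\neg\varphi\lor\psi$.  Then
$\forall x.\neg E\eqv\varphi$.  Since $\psi\vdash\exists x.E$, we have
$\exists x.E\nvdash\Fa$, and Lemma~\ref{lem:basic} applies. \qed

\medskip\noindent
For an example of part~2, let $\Con$ be Ford's consistency sentence for
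RGA, and take $\varphi=\neg\Con$ and $\psi=\Con$.  In RGA, $\varphi$ is
not interderivable with any decided universal.  Indeed, by the
disjunction property \cite[\S4.1]{ford}, such a universal has a
refutable numeral instance or has only derivable ones.  The first case
would give $\neg\Con\vdash\Fa$, and hence $\vdash\Con$.  In the second
case the universal is true in the $\omega$-model, for which RGA is
sound and in which $\Con$ is true \cite[\S5.7]{ford}.  So
Theorem~\ref{thm:g2} is strictly more general than its decided case.

\section{Prescribing provability}
\label{sec:spec}

Theorem~\ref{thm:conv} prescribes one provability statement,
$\Box\Fa$.  This section prescribes many at once, and also controls
which numerals the checker accepts.

\subsection{Specifications and L\"ob's rule}

\begin{defi}
A \emph{specification} is a sequence $(\varphi_i,\sigma_i)_{i\in I}$,
where $I$ is $\omega$ or a finite initial segment of $\omega$.  The
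$\varphi_i$ are sentences whose codes depend primitive recursively on
$i$, and $\sigma_i=\exists x.\,\delta(\num i,x)$ for one PR formula
$\delta$.  For finite $r\subseteq I$, write
$\varphi_r=\{\varphi_i:i\in r\}$, and likewise $\sigma_r$.
\begin{enumerate}
\item A checker \emph{realizes} the specification if
$\Box\varphi_i\eqv\sigma_i$ for all $i\in I$.
\item The specification is \emph{L\"ob-closed} if
$\varphi_r,\sigma_r,\sigma_j\vdash\varphi_j$ implies
$\sigma_r\vdash\sigma_j$, for all finite $r\subseteq I$ and all
$j\in I$.
\item It is \emph{finitely based} if some primitive-recursive function
assigns to each $j\in I$ a finite list $\mathcal B_j$ of finite subsets
of $I$, such that $\sigma_r\vdash\sigma_j$ holds exactly when $r$
includes a member of $\mathcal B_j$.
\end{enumerate}
\end{defi}

\noindent
Any finite list of pairs, each consisting of a sentence and a
$\Sigma_1$ sentence, is a finitely based specification up to
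interderivability.  Define $\delta$ by cases, and let $\mathcal B_j$
list all $r$ with $\sigma_r\vdash\sigma_j$.

The next lemma is L\"ob's argument~\cite{lob}, with the implication in
his sentence replaced by $\tri$.

\begin{lem}
\label{lem:lob}
For a L\"ob checker, a finite set $\Gamma$ of sentences and a sentence
$\psi$: if $\Gamma,\Box\Gamma,\Box\psi\vdash\psi$, then
$\Box\Gamma\vdash\Box\psi$.
\end{lem}

\pf Lemma~\ref{lem:diag} and replacement give a sentence $L$ with
$L\eqv(L\tri\psi)$.  By Lemma~\ref{lem:dt}, $\Delta,\Box L\vdash\psi$
holds exactly when $\Delta\vdash L$.  In particular
$L,\Box L\vdash\psi$, so $\Box L\vdash\Box\psi$ by \eqref{eq:normal}.
The hypothesis now gives $\Gamma,\Box\Gamma,\Box L\vdash\psi$, that is,
$\Gamma,\Box\Gamma\vdash L$.  By \eqref{eq:normal} again,
$\Box\Gamma\vdash\Box L$, and a cut finishes the proof. \qed

\subsection{The realization theorem}

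\begin{thm}
\label{thm:spec}
Fix an r.e.\ extension, a presentation of it, and a finitely based
specification.
\begin{enumerate}
\item Some L\"ob checker realizes the specification if and only if the
specification is L\"ob-closed.
\item In that case the checker can be chosen to be a PR formula with
primitive-recursive transformers, and with one D3 transformer that
takes the code of the conclusion as an argument.
\item If moreover every $\sigma_i$ is false, this checker holds of
exactly the same pairs of numbers as $\Prf$.
\end{enumerate}
\end{thm}

\pf Necessity is Lemma~\ref{lem:lob} at $\Gamma=\varphi_r$ and
$\psi=\varphi_j$.  Suppose that the specification is L\"ob-closed.

\smallskip\noindent\emph{Step 1: the checker.}
Let $I_n=I\cap[0,n)$.  A set $r\subseteq I_n$ \emph{fails at $n$} if,
for some $j\in I_n$, we have $\varphi_j\in\Cl_n(\varphi_r)$ although
$r$ includes no member of $\mathcal B_j$.  A set $r\subseteq I_n$ is
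\emph{safe at $n$} if no $r'$ with $r\subseteq r'\subseteq I_n$ fails
at $n$.  Say that $w$ \emph{witnesses} $r$ if
$\forall i\in r\ \exists x\le w\ \delta(i,x)$.  These relations are
primitive recursive.  With the self-reference of
\S\ref{sec:closure}, let $\chk(p,c)$ be the PR formula saying that one
of the following holds:
\begin{enumerate}
\item[(i)] $\Prf(p,c)$, and $\emptyset$ is safe at $p+1$;
\item[(ii)] $p=\langle n,r,w,m\rangle$, where $r$ is safe at $n$, $w$
witnesses $r$, and $c\in\Cl_n(\varphi_r)$; and either $r\ne\emptyset$
or $\emptyset$ is not safe at $m$.
\end{enumerate}

\noindent\emph{Step 2: no set fails at any level.}
This step takes place in the metatheory.  Suppose that some set fails
at $n$, and choose such a set $r$ maximal under inclusion.  Take
$j\in I_n$ with
\[
 \varphi_j\in\Cl_n(\varphi_r)\qquad\text{and}\qquad
 \sigma_r\nvdash\sigma_j .
\]
Then $j\notin r$.  By maximality, the nonempty set $r'=r\cup\{j\}$ is
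safe at $n$.

Let $A\in\Cl_n(\varphi_r)$, so that also $A\in\Cl_n(\varphi_{r'})$.
This membership and the safety of $r'$ are closed computations.  By
clause~(ii), $\IS$ thus proves that witnesses for $\sigma_{r'}$ give a
$p$ with $\chk(p,\q A)$.  Lemma~\ref{lem:transfer} and the rules for
$\exists$ yield
\begin{equation}
\label{eq:escape}
 \sigma_r,\sigma_j\vdash\Box A
 \qquad\text{for every }A\in\Cl_n(\varphi_r).
\end{equation}
Consider the members of $\Cl_n(\varphi_r)$ that are derivable from
$\varphi_r,\sigma_r,\sigma_j$.  They include $\varphi_r$.  They are
closed under the sequents below level $n$ by cut, and under $b$ by
\eqref{eq:escape}.  So they exhaust $\Cl_n(\varphi_r)$, and in
particular $\varphi_r,\sigma_r,\sigma_j\vdash\varphi_j$.  L\"ob closure
gives $\sigma_r\vdash\sigma_j$, a contradiction.

Consequently, for each fixed $N$, $\IS$ proves by computation that
every subset of $I_N$ is safe at $N$.

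\smallskip\noindent\emph{Step 3: an auxiliary predicate.}
Reason in $\IS$.  Call $(n,r)$ \emph{good} if $r$ is safe at $n$ and
some $w$ witnesses $r$.  Let $Q(c)$ say that $c\in\Cl_n(\varphi_r)$ for
some good pair $(n,r)$.

For each fixed $N$, if $(n_1,r_1)$ and $(n_2,r_2)$ are good, then so is
\begin{equation}
\label{eq:merge}
 \bigl(\max(n_1,n_2,N),\ r_1\cup r_2\bigr).
\end{equation}
The larger of the two witnesses serves for the union.  If the maximum
is $n_i$, then the union is safe because it includes $r_i$.  If the
maximum is $N$, then the union is safe by Step~2.

Given a fixed derivable sequent $A_1,A_2\vdash C$, choose $N$ above one
of its proofs.  Then \eqref{eq:merge} and monotonicity give the first
of the following facts.  The second holds by the definition of $\Cl_n$.
\begin{equation}
\label{eq:q}
 Q(\q{A_1})\land Q(\q{A_2})\to Q(\q C),\qquad
 \forall c\,\bigl(Q(c)\to Q(b(c))\bigr).
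\end{equation}
Finally, fix $j\in I$, and suppose that $Q(\q{\varphi_j})$ holds
through $(n,r)$.  By \eqref{eq:merge} with $N=j+1$, we may assume that
$n>j$.  Since $r$ does not fail at $n$, it includes a member of
$\mathcal B_j$.  Hence
\begin{equation}
\label{eq:upper}
 Q(\q{\varphi_j})\to
 \bigvee_{s\in\mathcal B_j}\ \bigwedge_{i\in s}\sigma_i .
\end{equation}

\noindent\emph{Step 4: the conditions.}
Continue in $\IS$, with $P(c)$ for $\exists p\,\chk(p,c)$.  Always
$P(c)\to Q(c)$; for clause~(i), use the good pair $(p+1,\emptyset)$.
We show that \eqref{eq:q} holds with $P$ in place of $Q$.  There are
three cases.
\begin{itemize}
\item The empty set is unsafe at some $m$.  Then clause~(ii), with this
$m$, gives $Q(c)\to P(c)$.  So $P$ and $Q$ coincide.
\item The empty set is safe at every level, and $\delta(i,x)$ holds for
some $i\in I$ and some $x$.  Then no set fails at any level, so a good
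pair $(n,r)$ extends to the good pair $(\max(n,i+1),r\cup\{i\})$.  Its
second component is nonempty, and again $P$ and $Q$ coincide.
\item The empty set is safe at every level, and $\delta(i,x)$ holds for
no $i\in I$ and no $x$.  Then clause~(ii) never applies, and $\chk$
coincides with $\Prf$.  The first fact follows by weakening and cut.
For the second, Theorem~\ref{thm:re}(2) at $\theta=\chk$ gives
$P(c)\to\Prov(b(c))$, and here $\Prov$ coincides with $P$.
\end{itemize}
Lemma~\ref{lem:transfer} now supplies primitive-recursive transformers
for NEC2 and D3, the latter uniformly in $c$.  By Step~2, clause~(i)
accepts every actual proof, which gives D1.  So $\chk$ is a L\"ob
checker as described in part~2.

\smallskip\noindent\emph{Step 5: the prescribed values.}
The set $\{j\}$ is safe at $j+1$ by Step~2.  So $\IS$ proves
$\sigma_j\to P(\q{\varphi_j})$ by clause~(ii), and therefore
$\sigma_j\vdash\Box\varphi_j$.

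Conversely, apply Lemma~\ref{lem:transfer}(3) to $P\to Q$ and
\eqref{eq:upper}.  It gives PRA terms $t_i$ with
\[
 p\N,\ \chk(p,\q{\varphi_j})\ \vdash\
 \bigvee_{s\in\mathcal B_j}\ \bigwedge_{i\in s}\delta(\num i,t_i(p)).
\]
The disjunct for $s$ yields the members of $\sigma_s$, and
$\sigma_s\vdash\sigma_j$ because $s\in\mathcal B_j$.  Eliminating the
disjunction and the quantifier on $p$ gives
$\Box\varphi_j\vdash\sigma_j$.

If every $\sigma_i$ is false, then by Step~2 the natural numbers fall
under the third case of Step~4.  This proves part~3. \qed

\medskip\noindent
Step~2 is not claimed to be provable in the extension for all levels at
once.  Each derivation uses only finitely many of its instances.

\subsection{Consequences}

Call a checker \emph{exact} if it is a PR formula that holds of the
same pairs of numbers as $\Prf$.  At numerals, the extension derives
the same verdicts for an exact checker as for $\Prf$.

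\begin{cor}
\label{cor:faithful}
Let $\vdash$ be a consistent r.e.\ extension.
\begin{enumerate}
\item For a sentence $\varphi$ and a $\Sigma_1$ sentence $\sigma$, some
L\"ob checker has $\Box\varphi\eqv\sigma$ if and only if $\vdash\sigma$
or $\sigma\nvdash\varphi$.
\item A true $\Pi_1$ sentence is underivable if and only if it is
interderivable with the consistency sentence of an exact L\"ob checker.
\item There are exact L\"ob checkers $\chk_0$ and $\chk_1$ with
$\neg\Con_{\chk_0},\,\neg\Con_{\chk_1}\vdash\Fa$.
\end{enumerate}
\end{cor}

\pf (1) For a single pair, the only nontrivial instance of L\"ob
closure has $r=\emptyset$.

(2) One direction is Theorem~\ref{thm:g2}.  For the other, let
$\pi=\forall x.\neg\delta$ be true and underivable.  Then
$\sigma=\exists x.\delta$ is false, and $\sigma\nvdash\Fa$ by
Lemma~\ref{lem:dt}.  Theorem~\ref{thm:spec} gives an exact L\"ob
checker with $\Box\Fa\eqv\sigma$.  Hence $\Con_\chk,\sigma\vdash\Fa$
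and $\pi,\Box\Fa\vdash\Fa$.  Lemma~\ref{lem:dt} turns these into
$\Con_\chk\eqv\pi$.

(3) For $k=0,1$, let $\rho_k(e)$ be the $\Sigma_1$ sentence ``program
$e$ returns $k$ on input $e$''.  By Lemma~\ref{lem:transfer},
$\rho_0(e),\rho_1(e)\vdash\Fa$.  If for every $e$ one of the two
sentences entailed $\Fa$, a proof search would recursively separate the
two sets that they define.  These sets are recursively inseparable, so
for some $e$ neither sentence entails $\Fa$.  Both are then false,
since a true one would be derivable and would make the other entail
$\Fa$.  Realize the pairs $(\Fa,\rho_0(e))$ and $(\Fa,\rho_1(e))$
separately. \qed

\begin{cor}
\label{cor:iter}
In an r.e.\ extension, let $\sigma_i=\exists x.\,\delta(\num i,x)$ for
$i\in\omega$, where $\delta$ is a PR formula.  Suppose that
$\sigma_0\nvdash\Fa$, and that $\sigma_i\vdash\sigma_{i+1}$ and
$\sigma_{i+1}\nvdash\sigma_i$ for all $i$.  Then one L\"ob checker has
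$\Box^{i+1}\Fa\eqv\sigma_i$ for all $i$.  It can be chosen exact if
every $\sigma_i$ is false.
\end{cor}

\pf Put $\varphi_0=\Fa$ and $\varphi_{i+1}=\sigma_i$.  If $r$ has a
member at most $j$, then $\sigma_r\vdash\sigma_j$.  Otherwise
$\sigma_{j+1}$ entails every member of $\sigma_r$, so
$\sigma_r\nvdash\sigma_j$.  The specification is thus finitely based,
with $\mathcal B_j=\{\{i\}:i\le j\}$.  In the second case $\sigma_j$
entails every member of $\varphi_r\cup\sigma_r$ and does not entail
$\varphi_j$, so the premise of L\"ob closure fails.  Hence the
specification is L\"ob-closed, and Theorem~\ref{thm:spec} realizes it.
The claim follows by induction on $i$, using \eqref{eq:normal}. \qed

\paragraph{Classical theories.}
Let $U$ be a classical r.e.\ theory that contains $\IS$, in a language
that includes PRA's.  Read $\Gamma\vdash C$ as
$U\vdash\bigwedge\Gamma\to C$, with formulas in place of terms.  The
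proof of Theorem~\ref{thm:spec} uses only logical rules,
Lemmas~\ref{lem:dt}, \ref{lem:transfer} and~\ref{lem:diag}, and
Theorem~\ref{thm:re}(2), and all of these hold for $U$.  So a finitely
based specification is realized by a $\Sigma_1$ predicate with L\"ob's
conditions D1--D3 exactly when it is L\"ob-closed.  In particular,
every $\Pi_1$ sentence unprovable in $U$ is equivalent in $U$ to the
consistency statement of such a predicate.

\section{Related work}
\label{sec:related}

\paragraph{Abstract second theorems.}
The calculus, the G\"odel conditions and the decided-antecedent form
are Ford's~\cite{ford}.  Beklemishev and Shamkanov~\cite{bs} prove a
second theorem for abstract consequence relations.  The route without
D2 goes back to Jeroslow~\cite{jeroslow}.  Kurahashi~\cite{kur25}
observed in classical arithmetic that invariance under provable
equivalence can replace monotonicity, and NEC$^\circ$ adopts that
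weakening.  These are all results on sufficient conditions for
underivability.  Theorem~\ref{thm:conv} determines which sentences one
such list of conditions produces.

\paragraph{Arithmetization.}
Section~\ref{sec:re} follows Feferman's treatment of arbitrary
presentations~\cite{feferman} and the usual proof of provable
$\Sigma_1$-completeness.  Ford, and Coquand for free-variable
arithmetic~\cite{coquand}, construct proof transformers explicitly.
Here Parsons' theorem extracts them from classical arguments.

\paragraph{Nonstandard provability predicates.}
Feferman~\cite{feferman} showed that the strength of a consistency
statement depends on how the theory is presented.  Changing a proof
predicate after an event that never really happens is a method of
Guaspari and Solovay~\cite{gs}.  Arai~\cite{arai} and
Kurahashi~\cite{kur19} construct Rosser predicates that keep some of
the derivability conditions, and Kogure and Kurahashi~\cite{kk} study
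the modal logics of conjunctively closed predicates.  The predicate
$\kappa$ of Lemma~\ref{lem:basic} belongs to this Rosser tradition.
Step~2 of Theorem~\ref{thm:spec} resembles Solovay's proof that his
function never leaves the root~\cite{solovay}.

The closest results known to me keep all of L\"ob's conditions.
Kurahashi \cite[Proposition~4.12]{kur20} gives a $\Sigma_1$ predicate
that has D1--D3 without provable $\Sigma_1$-completeness.
Visser~\cite{visser-abs} constructs $\Sigma_1$ predicates that combine
L\"ob's conditions with Kreisel's condition and an absorption law.
Classically, a $\Pi_1$ sentence $\pi$ that implies the ordinary
consistency statement is easily made a consistency statement, by using
$\Prov(x)\lor\neg\pi$.  The content of Theorem~\ref{thm:conv} lies in
the remaining sentences, such as Rosser's.

\paragraph{Provability logic.}
The rule of Lemma~\ref{lem:lob} is the modal rule of the sequent
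calculus for GL~\cite{sv}.  Solovay's theorem and the
Friedman--Goldfarb--Harrington theorem (see~\cite{visser-ff}) fix the
provability predicate and construct sentences on which it behaves in a
given way.  Theorem~\ref{thm:spec} fixes the sentences and their values
and constructs the predicate.

\section{Conclusion}
\label{sec:concl}

The second incompleteness theorem holds for every consistent r.e.\
extension of RGA at its own proof checker, and its abstract form needs
no decidedness once the conditions are contraposed.  For these
extensions the theorem is also exact.  Up to interderivability, the
consistency sentences of G\"odel checkers are the underivable decided
universals.  Among true $\Pi_1$ sentences, nothing further is excluded
by adding the optional conditions, uniform D3, and correct verdicts at
all numerals.  An account of why a particular sentence expresses RGA's
consistency must therefore appeal to more than these properties of its
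checker.

\paragraph{Open questions.}
\begin{itemize}
\item \emph{$\Sigma_1$-complete checkers.}  Which sentences remain
consistency sentences if $\sigma\vdash\Box\sigma$ is required for every
$\Sigma_1$ sentence $\sigma$?  The constructions above do not provide
this property.
\item \emph{Other specifications.}  Theorem~\ref{thm:spec} gives no
criterion for infinite specifications that are not finitely based.
Without NEC2 it shows only that L\"ob closure is sufficient.
\item \emph{Undecided checkers.}  Theorem~\ref{thm:conv}(2) covers the
sentences that refute some consistent sentence.  In RGA itself, is
every underivable sentence the consistency sentence of a checker that
meets the contraposed conditions?
\end{itemize}

\end{document}
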